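# Which Tempered Clusterings Do Not Depend on the Temperature?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tempered exponential measures (TEMs) extend $k$-means beyond exponential families by means of a temperature $t$. We ask when the same clustering can be obtained at another temperature by changing the base measure. For TEM families with a finite, strictly convex cumulant on $\mathbb R^d$, we classify the clusterings that occur at infinitely many temperatures bounded away from $1$. Student base measures give a clustering that occurs at every temperature. In the centered case it has a pseudo-Huber cumulant, its left version is exactly a weighted $k$-means, and both population minimizers are robust. For $d\ge2$ there is no other solution. For $d=1$ there is none above $t=1/3$, and this threshold is sharp: below it, a family of quartic curves gives exceptions on whole intervals of temperatures.

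## 1 Introduction

The $k$-means algorithm can be read as clustering Gaussians, and its Bregman extensions as clustering members of an exponential family (Banerjee et al., 2005). Amid, Nock and Warmuth (2023) carried this correspondence over to *tempered exponential measures*. A temperature $t<1$ turns the Bregman divergence into a conformal one (Nock et al., 2016), whose population minimizers can resist outliers.

Choosing a TEM family means choosing both a temperature and a base measure, and their effects can be confused. Table 1 of Amid et al. (2023) lists two generalisations of the Itakura–Saito divergence, from the $t$-exponential and the $t$-Gaussian. Evaluate the first at $t=2/3$ and the second at $t=0$. With $r=\hat\theta/\theta$, the results are
$$\tfrac34\,(r^{5/4}-5r^{1/4}+4)\qquad\text{and}\qquad\tfrac14\,(r^{5/4}-5r^{1/4}+4).$$
The two families therefore have the same optimal centers and partitions on every sample. When can the temperature be absorbed into the base measure in this way?

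**This paper shows that, for cumulants finite everywhere, essentially only one family absorbs it freely.** That family is a tempered version of the Gaussian location family behind $k$-means (Theorem 1). In dimension at least two, the temperatures of any other clustering are isolated (Theorem 2). On the line, the same holds above $t=1/3$ and fails below (Theorem 3). Prescribing a large finite number of temperatures is not enough for such a result (Theorem 4).

Proofs are collected in the Appendix.

## 2 Problem and related work

Throughout, $t\in[0,1)$, and we call
$$q=\frac{2-t}{1-t}\in[2,\infty)$$
its *exponent*. A TEM family with base measure $\xi$ and sufficient statistic $\phi$ has a cumulant $G_t$ and a distortion $B_{G_t}$ given by (Amid et al., 2023)
$$D_t(\theta):=1+(1-t)G_t(\theta)=\Big(\int[1+(1-t)\theta^\top\phi]_+^q\,d\xi\Big)^{1/q},$$
$$B_{G_t}(\hat\theta\|\theta)=\frac{G_t(\hat\theta)-G_t(\theta)-(\hat\theta-\theta)^\top\nabla G_t(\theta)}{D_t(\hat\theta)}.$$
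The left and right population minimizers of a weighted sample $\{\theta_i\}$ minimize $\mathbb E_iB_{G_t}(\cdot\|\theta_i)$ and $\mathbb E_iB_{G_t}(\theta_i\|\cdot)$ respectively.

Call the family *full* if $G_t$ is finite and strictly convex on $\mathbb R^d$. Then $\xi$ is finite. Regard $X=(1-t)\phi$ as a random vector under the normalized base measure. It has a finite $q$-th moment, and we define the *profile* of the family as
$$N(\theta):=\frac{D_t(\theta)}{D_t(0)}=\big(\mathbb E[1+\theta^\top X]_+^q\big)^{1/q}.\tag{1}$$

**Lemma 1.** *For two full families on $\mathbb R^d$, at any two temperatures, the following are equivalent: their distortions are proportional; their right population minimizers agree on every sample; their profiles are equal.*

(Proof in Appendix, Section III.) Our question is thus about the *spectrum* $S(N)$, the set of temperatures at which (1) holds for some random vector $X$. The law of $X$ may depend on the temperature in any way.

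Later work on TEMs has treated boosting (Nock et al., 2023) and optimal transport (Amid, Nielsen et al., 2023). The co-densities of TEMs are $\lambda$-exponential families, whose geometry at fixed $\lambda$ is developed by Wong and Zhang (2021). We know of no study of $S(N)$. Its nearest classical analogue is the Jørgensen set, the set of powers of a Laplace transform that remain Laplace transforms (Jørgensen, 1987).

The closest results concern *negative* exponents. Demni (2009, 2015) studies laws whose transform $\int(z-x)^{-\lambda}d\mu_\lambda(x)$ is the $\lambda$-th power of a fixed function. The integral behind Theorem 1 is the formal continuation of his symmetric Beta example to $\lambda=-q$. For negative exponents there is no rigidity. By the Markov–Krein identity for Dirichlet means (Cifarelli and Regazzini, 1990), *every* compactly supported law $\mu$ gives a function $\exp\int\log(1+\theta x)\,d\mu(x)$ that has the form (1) near $0$ for all $q<0$.

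Other special identities for partial moments of Student laws appear in Koenker (1993) and Bignozzi et al. (2022). Our main contribution is the converse to such an identity, together with its threshold. Two ideas in the proof have precedents. Regularized integrals of powers of a norm are a standard test for embedding in $L_q$ (Koldobsky, 2005). Three power sums in two variables, of coprime degrees, generate the field of symmetric functions (Dvornicich and Zannier, 2003); we prove directly the simple variant we need.

## 3 A clustering that occurs at every temperature

For $\ell\in\mathbb R^d$ and $\Sigma$ positive definite, the *Student profile* is the positive root of
$$N^2=(1+\ell^\top\theta)\,N+\theta^\top\Sigma\theta.\tag{2}$$

**Theorem 1.** *A Student profile has spectrum $[0,1)$. At exponent $q$, the only law of $X$ satisfying (1) is the Student law with $2q$ degrees of freedom and density proportional to*
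$$\big(4+(x-\ell)^\top\Sigma^{-1}(x-\ell)\big)^{-q-d/2}.$$

(Proof in Appendix, Section III.) Take $\xi$ of mass one, $\ell=0$ and $\Sigma=(1-t)I/2$. The cumulant is then the pseudo-Huber function
$$G_t(\theta)=\frac{\sqrt{1+2(1-t)\|\theta\|^2}-1}{2(1-t)},$$
which tends to the $k$-means generator $\|\theta\|^2/2$ as $t\to1$. In this family, changing the temperature amounts to rescaling the data. We fix the scale to describe the clustering.

**Lemma 2.** *Let $\ell=0$ and $\Sigma=I$. The map $\theta\mapsto w=\theta/N(\theta)$ is a bijection onto the open unit ball, and*
$$B_{G_t}(\hat\theta\|\theta)=\frac1{1-t}\cdot\frac{\|\hat w-w\|^2}{1+\|w\|^2}.$$
*With $M_i=1/(1+\|w_i\|^2)$, the left and right population minimizers are given by*
$$w_{\rm l}=\frac{\mathbb E_i[M_iw_i]}{\mathbb E_i[M_i]},\qquad\theta_{\rm r}=\frac{\mathbb E_i[w_i]}{1-\mathbb E_i\|w_i\|^2}.$$
*Both are robust: adding any point with weight $\epsilon\le1/2$ moves $\theta_{\rm l}$ and $\theta_{\rm r}$ by at most $C\epsilon$, where $C$ does not depend on the point.*

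(Proof in Appendix, Section III.) Left clustering is thus weighted Euclidean $k$-means on the $w_i$, and every approximation guarantee for that problem transfers without loss. Amid et al. (2023) raised the possibility that both minimizers could be robust at once. Lemma 2 realizes it in every dimension and at every temperature.

## 4 Rigidity and the threshold 1/3

For $\rho>0$ and $\theta\in\mathbb R$, let $N_\rho(\theta)$ be the positive root of
$$N^4=N^2+2\rho\,\theta^2N+\theta^4.\tag{3}$$
We have $N_\rho(\theta)=1+\rho\theta^2+O(\theta^4)$ at $0$ and $N_\rho(\theta)\sim|\theta|$ at infinity. It is a Student profile exactly when $\rho=1$, in which case $N_1^2=N_1+\theta^2$.

**Theorem 2.** *Let $N$ be the profile of a full family on $\mathbb R^d$. Suppose $S(N)\cap[0,\tau]$ is infinite for some $\tau<1$. Then one of the following holds.*

1. *$N$ is a Student profile.*
2. *$d=1$ and $N(\theta)=N_\rho(a\theta)$ for some $a,\rho>0$ with $\rho\ne1$. In this case $S(N)\cap[1/3,\tau']$ is finite for every $\tau'<1$.*

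(Proof in Appendix, Section V.) No symmetry, density or further moment is assumed.

The proof looks at the two solutions $\theta_-<0<\theta_+$ of $\theta^2/N(\theta)=u$. For each integer $j\in(q,2q)$, representability at a generic exponent $q$ forces a Mellin transform of $\theta_+^j+\theta_-^j$ to vanish at $q$. If such zeros accumulate, these power sums are polynomials in $u$, which leaves only (2) and (3). The quartic is then excluded because it would give a negative value to $\mathbb E\|X\|^s$ just to the right of $s=2q-6$. On the line, this obstruction applies when $2q-6>-1$, that is, when $t>1/3$.

The next result shows that the threshold is real.

**Theorem 3.** *For every $\tau<1/3$, all $\rho<1$ close enough to $1$ make $N_\rho$ the profile of a full family at every temperature in $(0,\tau]$.*

(Proof in Appendix, Section VI.) Finally, we consider the temperatures $1-1/n$, whose exponents are the integers.

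**Theorem 4.** *In every dimension:*

*(a) any finite subset of $\{1-1/n:n\ge1\}$ lies in the spectrum of some non-Student profile;*

*(b) a profile whose spectrum contains this whole set is a Student profile.*

(Proof in Appendix, Section VII.)

## 5 Discussion

For clustering, Theorem 2 says that $t$ is a real modelling choice. Take a full non-Student family in dimension $d\ge2$. At any other temperature close enough to its own, no base measure or statistic reproduces its distortion, even up to scale. The Student family is the opposite case: its clustering carries no information about $t$.

Fullness matters. On $(0,\infty)$, the measure $x^{\lambda q-1}dx$ with $\lambda>0$ gives $D_t(\theta)\propto(-\theta)^{-\lambda}$ for $\theta<0$, at every temperature. This explains the coincidence in the introduction. These base measures have infinite mass, so the cumulant is infinite at $0$.

We do not classify finite spectra. Apart from Theorem 4(b), we also leave open whether a non-Student spectrum can accumulate at $1$.

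## 6 Conclusion

Among full TEM families, only the Student families give a clustering that is available at every temperature. In dimension at least two, any sequence of distinct temperatures converging in $[0,1)$ already singles them out. On the line this remains true above $1/3$, and the only exceptions below $1/3$ are rescaled quartics (3).

---

# Appendix

Auxiliary lemmas are labelled by letters, and $\mathbb N=\{0,1,\dots\}$.

## I Cheatsheet for profiles and Mellin transforms

**Profiles.** A profile is strictly convex, so no $\omega^\top X$ with $\omega\ne0$ is constant. It is positive, since a zero at $\theta$ would persist at $\lambda\theta$ for all $\lambda\ge1$. It is $C^1$ by (1). Its restriction to a line through $0$ is a profile whose spectrum contains $S(N)$.

Conversely, if $X$ has a positive density and a finite $q$-th moment, then (1) is strictly convex, by the equality case of Minkowski's inequality.

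For $d=1$, the *slopes* are
$$a_\pm=\lim_{r\to\infty}N(\pm r)/r=(\mathbb E[\pm X]_+^q)^{1/q}.$$
For all real $y$,
$$\Big|[1+y]_+^q-\sum_{i<q}\tbinom qi y^i\Big|\le C|y|^q,\qquad\Big|[1+y]_+^q-\sum_{i<q}\tbinom qi[y]_+^{q-i}\Big|\le C.\tag{4}$$
Taking expectations gives expansions of $N^q$ at $0$ and at $\pm\infty$. In particular, for $q>2$,
$$N(\theta)=1+\theta\,\mathbb EX+\tfrac{q-1}2\theta^2\operatorname{Var}X+o(\theta^2).\tag{5}$$

**Finite-part Mellin transform.** Let $f$ be continuous on $(0,\infty)$, with finite expansions $\sum c_\alpha r^\alpha+O(r^{\gamma_0})$ at $0$ and $\sum c'_\beta r^\beta+O(r^{\gamma_\infty})$ at $\infty$, where $\gamma_\infty<\gamma_0$. Put
$$\mathcal Mf(s)=\int_0^{r_0}f(r)r^{-s-1}dr+\int_{r_0}^\infty f(r)r^{-s-1}dr.$$
Each integral is continued from its own half-plane of convergence by integrating the expansion explicitly. The sum does not depend on $r_0$ and is meromorphic on $\gamma_\infty<\Re s<\gamma_0$. The expansion terms contribute simple poles, with residues $-c_\alpha$ at $\alpha$ and $c'_\beta$ at $\beta$. A pure power has transform zero. We use three facts.

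- **(M1)** If $\Re s$ is not one of the $\alpha$ or $\beta$, remove from $f$ the terms with $\alpha<\Re s$ and those with $\beta>\Re s$. Then $\mathcal Mf(s)$ is the absolutely convergent integral of the remainder against $r^{-s-1}dr$.
- **(M2)** $\mathcal M[f(a\,\cdot)](s)=a^s\mathcal Mf(s)$. If the expansions can be differentiated, then $\mathcal M[f'](s-1)=s\mathcal Mf(s)$.
- **(Landau)** For a positive measure $\mu$ on $(0,\infty)$, a finite endpoint of the interval of convergence of $\int x^sd\mu$ is a singular point of that function (Widder, 1941, Chapter II, §5).

## II The moments of $X$ from its profile

Let $d=1$ and let $N$ be given by (1). Set
$$\mathcal M_\pm(s)=\mathcal M[N(r)^q\pm N(-r)^q](s),\qquad K(s)=\frac{\Gamma(q+1)\Gamma(-s)\Gamma(s-q)}\pi.$$
Also set $m_+(s)=\mathbb E|X|^s$ and $m_-(s)=\mathbb E[\operatorname{sgn}(X)|X|^s]$. All such moments are taken over the event $X\ne0$.

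**Lemma A.** *As meromorphic functions on $0<\Re s<q$,*
$$\mathcal M_+(s)=2K(s)\cos\tfrac{\pi s}2\,\sin\pi(\tfrac s2-q)\;m_+(s),\tag{6}$$
$$\mathcal M_-(s)=-2K(s)\sin\tfrac{\pi s}2\,\cos\pi(\tfrac s2-q)\;m_-(s).\tag{7}$$
*Hence $N$ and $q$ determine the law of $X$. If $2q\notin\mathbb Z$, then for every integer $j\in(q,2q)$,*
$$\mathcal M_{(-1)^j}(2q-j)=0.\tag{8}$$

*Proof.* The Beta integrals, continued analytically in $(q,s)$, and the reflection formula give
$$\mathcal M[(1+r)^q]=\frac{\Gamma(-s)\Gamma(s-q)}{\Gamma(-q)}=-K(s)\sin\pi q,$$
$$\mathcal M\big[[1-r]_+^q\big]=\frac{\Gamma(-s)\Gamma(q+1)}{\Gamma(q+1-s)}=K(s)\sin\pi(s-q).$$
Let $\sigma=\Re s$ satisfy $\sigma,q-\sigma\notin\mathbb Z$, and put
$$h(y)=[1+y]_+^q-\sum_{i<\sigma}\tbinom qiy^i-\sum_{i<q-\sigma}\tbinom qi[y]_+^{q-i}.$$
By scaling, $\int_0^\infty|h(rx)|r^{-\sigma-1}dr\le C|x|^\sigma$. So (M1) and Fubini's theorem give
$$\mathcal M[N^q](s)=K(s)\big(-\sin(\pi q)\,\mathbb E[X]_+^s+\sin\pi(s-q)\,\mathbb E[-X]_+^s\big).$$
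Adding and subtracting the same identity for $-X$ yields (6) and (7). Mellin uniqueness then determines the law of $X$ off $0$, hence entirely. At $s=2q-j$ the factor $K$ is finite and $s/2-q=-j/2$, which gives (8). ∎

## III Proofs of Lemma 1, Theorem 1 and Lemma 2

**Lemma 1.** We have
$$(1-t)B_{G_t}(\hat\theta\|\theta)=1-\frac{N(\theta)+(\hat\theta-\theta)^\top\nabla N(\theta)}{N(\hat\theta)}.\tag{9}$$
So equal profiles give proportional distortions, and these give equal minimizers.

The right loss is a weighted Bregman loss. By Banerjee et al. (2005, Proposition 1), its minimizer is the weighted mean $\mathbb E_i[\theta_i/N(\theta_i)]/\mathbb E_i[1/N(\theta_i)]$. (The formula displayed in arXiv:2211.02765 omits the normalization of the weights.) On the uniform sample $\{0,\theta\}$ this mean is $\theta/(1+N(\theta))$, which determines $N$. ∎

**Theorem 1.** Let $T$ have density proportional to $(4+y^2)^{-q-1/2}$. Put
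$$F(x)=\mathbb E[x-T]_+^q,\qquad A(x)=\tfrac12\big(x+\sqrt{x^2+4}\big).$$
For $g(y)=[x-y]_+^{q-1}$, integration by parts gives $\mathbb E[(4+T^2)g'(T)]=(2q-1)\mathbb E[Tg(T)]$. Expanding in powers of $x-T$ turns this into
$$(4+x^2)F''+xF'=q^2F.$$
With $x=2\sinh v$, the left side is $d^2F/dv^2$ and $A=e^v$. So $F$ is a combination of $A^q$ and $A^{-q}$. Since $F\to0$ at $-\infty$ and $F\sim x^q$ at $+\infty$, we get $F=A^q$.

For the law in the theorem, $\theta^\top X$ is distributed as $\ell^\top\theta-bT$, where $b^2=\theta^\top\Sigma\theta$. For $\theta\ne0$, (1) therefore equals $bA((1+\ell^\top\theta)/b)$, the positive root of (2). Uniqueness follows from Lemma A on each line and the Cramér–Wold theorem. ∎

**Lemma 2.** From $N^2=N+\|\theta\|^2$ we get $N=1/(1-\|w\|^2)$ and $\theta=w/(1-\|w\|^2)$. It follows that
$$\nabla N=\frac{2w}{1+\|w\|^2},\qquad N-\theta^\top\nabla N=\frac1{1+\|w\|^2}.$$
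Substitution in (9) gives the distortion and the left minimizer. The right minimizer is the weighted mean above.

Now add a point $w_*$ with weight $\epsilon\le1/2$. Since all $M_i$ lie in $(1/2,1]$, the left minimizer becomes $(1-\lambda)w_{\rm l}+\lambda w_*$ with $\lambda\le2\epsilon/(1+\epsilon)\le2/3$. This point stays in a fixed ball of radius less than $1$, on which $w\mapsto\theta$ is Lipschitz.

In $\theta_{\rm r}$, the numerator and denominator each change by at most $2\epsilon$, and the denominator keeps at least half its value. ∎

## IV Power sums

In this section $N$ is a profile on $\mathbb R$ with $a_\pm>0$, or one of the functions $N_\rho$. The ratio $N(\pm r)/r$ is nonincreasing in $r$, by (1) or (3). So for each $u>0$, the equation $\theta^2/N(\theta)=u$ has exactly two solutions $\theta_-(u)<0<\theta_+(u)$. They are $C^1$ and monotone, with
$$\theta_\pm\sim\pm\sqrt u\quad(u\to0),\qquad\theta_\pm\sim\pm a_\pm u\quad(u\to\infty).\tag{10}$$
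For $j\ge1$ define
$$p_j=\theta_+^j+\theta_-^j,\qquad L_j(z)=\int_0^1u^{-z}dp_j(u),\qquad R_j(z)=\int_1^\infty u^{-z}dp_j(u).$$
The integrals converge for $\Re z<j/2$ and $\Re z>j$ respectively.

Call $N$ *$\gamma$-regular* if two conditions hold:

- $N(\theta)$ is a polynomial plus $O(|\theta|^\gamma)$ as $\theta\to0$;
- each of $xN(\pm1/x)$ is a polynomial plus $O(x^\gamma)$ as $x\downarrow0$.

By (4), a profile with positive slopes is $q$-regular for every exponent $q$ of its spectrum.

**Lemma B.** *Let $N$ be $\gamma$-regular. Then $L_j$ and $R_j$ continue meromorphically to the strip $j-\gamma<\Re z<(j+\gamma)/2$. For exponents $q$ in this strip with $2q\notin\mathbb Z$,*
$$(L_j+R_j)(q)=j\,\mathcal M_{(-1)^j}(2q-j).\tag{11}$$
*If (8) holds along a sequence of distinct such exponents converging inside the strip, then $p_j$ is a polynomial whose monomials have degrees in $[j/2,j]$.*

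*Proof.* With $r_\pm=|\theta_\pm(1)|$, a change of variables gives
$$L_j(z)=j\sum_\pm(\pm1)^j\int_0^{r_\pm}N(\pm r)^z\,r^{j-2z-1}dr.$$
The same formula holds for $R_j$ with integrals over $(r_\pm,\infty)$. Expand $N^z$ to relative order $\gamma$ at each end. By Taylor's formula, the coefficients and remainder constants grow at most polynomially in $|z|$ on vertical strips.

Integrating the expansions continues $L_j$ to $\Re z<(j+\gamma)/2$ and $R_j$ to $\Re z>j-\gamma$, and proves (11). The poles of $R_j$ are simple and lie in $j-\mathbb N$. The term $\theta^i$ of $N^z$ contributes to $L_j$ a simple pole at $(i+j)/2$, whose residue contains the factor $1+(-1)^{i+j}$. So the poles of $L_j$ are integers too.

Under the last hypothesis, the identity theorem gives $L_j=-R_j$. The two functions therefore glue to a meromorphic function on $\mathbb C$, with simple poles only at integers in $[j/2,j]$. This function is bounded for $\Re z\le0$ and for $\Re z\ge j+1$. It grows at most polynomially in between, and tends to $0$ as $z\to-\infty$. Hence it equals
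$$\sum_{j/2\le i\le j}\frac{i\,c_i}{i-z}$$
for some constants $c_i$. Uniqueness of Laplace transforms, applied on $(0,1)$ and on $(1,\infty)$, gives $p_j=\sum c_iu^i$. ∎

We also need three values of a transform of the quartic. The positive root of (3) is simple, so $N_\rho(\theta)$ is jointly analytic in $(\rho,\theta)$. Likewise $xN_\rho(1/x)$, the positive root of $y^4=x^2y^2+2\rho xy+1$, is jointly analytic up to $x=0$. Thus
$$\mathcal M^\rho:=\mathcal M[N_\rho^q]$$
is meromorphic on $\mathbb C$, with at most simple poles, located in $2\mathbb N\cup(q-\mathbb N)$. Away from these points it is jointly continuous in $(\rho,q,s)$.

**Lemma C.** *Let $2<q<3$ and $q\ne5/2$. Then:*

- *$\mathcal M^\rho(2q-2)$ has the sign of $1-\rho$;*
- *$\mathcal M^\rho(2q-4)=0$;*
- *$\mathcal M^\rho(2q-6)\ge0$, with equality only for $\rho=1$.*

*Proof.* Put $Q=1+2\rho u+u^2$. Equation (3) says $N^2=Q$, so $p_j=2u^{j/2}Q^{j/4}$ for even $j$. Integration by parts in (11) gives
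$$\mathcal M^\rho(2q-j)=\frac qj\,\mathcal M[Q^{j/4}](q-j/2).$$
For $j=4$ this is the transform of a polynomial, hence zero. For $j=2$ and $j=6$, use (M2) with
$$(Q^{1/2})''=(1-\rho^2)Q^{-3/2},\qquad(Q^{3/2})''''=9(1-\rho^2)^2Q^{-5/2}.$$
This gives
$$\mathcal M^\rho(2q-2)=\frac{q(1-\rho^2)}{2(q-1)(q-2)}\int_0^\infty u^{2-q}Q^{-3/2}du,$$
$$\mathcal M^\rho(2q-6)=\frac{3q(1-\rho^2)^2}{2(3-q)(4-q)(5-q)(6-q)}\int_0^\infty u^{6-q}Q^{-5/2}du.$$
Both integrals converge and are positive. ∎

## V Proof of Theorem 2

Choose distinct exponents $q_n\to q_*<\infty$ of temperatures in $S(N)$. After passing to a subsequence, $2q_n\notin\mathbb Z$ and all $q_n$ lie in $(\nu,\nu+1)$ for one integer $\nu\ge2$. In Steps 1–4, $d=1$.

**Step 1: both slopes are positive.** Suppose $a_-=0$; the other case is symmetric. Then the variable $X_q$ representing $N$ is nonnegative, for every exponent $q$ of the spectrum. The function $F_q(z)=\mathbb E(z+X_q)^q$ is holomorphic off $(-\infty,0]$ and equals $(zN(1/z))^q$ for $z>0$. So $F_q'/(qF_q)$ does not depend on $q$.

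Take $q=q_1$. The function $F_q$ extends continuously to the closed upper half-plane, and $F_q(z)/z^q\to1$ there as $|z|\to\infty$. Its values on $\mathbb R$ have the form $\alpha+\beta e^{i\pi q}$, with $\alpha,\beta\ge0$ not both zero. They are therefore nonzero and lie in a sector of opening less than $\pi$.

Around a large half-disc, the argument of $F_q$ thus increases by at least $\pi q-\pi-o(1)>0$. So $F_q$ has a zero in the upper half-plane, of some multiplicity $m$. Comparing residues of $F_q'/(qF_q)$ there shows that every $q_n$ lies in $(q_1/m)\mathbb N$. This contradicts their convergence.

**Step 2: $N$ is $\gamma$-regular for every $\gamma$.** Let $j\in\{\lfloor q_*\rfloor+1,\lfloor q_*\rfloor+2\}$. For large $n$,
$$q_n<j<2q_n\qquad\text{and}\qquad j-q_n<q_*<(j+q_n)/2.$$
This includes the case $q_*=2$, since $q_n>2$. Apply Lemmas A and B, taking $\gamma$ to be one such $q_n$. Both $p_j$ are then polynomials with monomials of degrees in $[j/2,j]$.

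Put $v=\sqrt u$ and $(y_1,y_2)=(\theta_+,\theta_-)/v$. This pair tends to $(1,-1)$ as $v\to0$, and it solves the two polynomial equations
$$y_1^j+y_2^j=v^{-j}p_j(v^2).$$
The Jacobian of two consecutive power sums is nonzero when $y_1y_2(y_1-y_2)\ne0$. By the implicit function theorem, $y_1$ and $y_2$ extend analytically to $v=0$.

The system is invariant under $(v,y_1,y_2)\mapsto(-v,-y_2,-y_1)$, so $y_2(v)=-y_1(-v)$. Therefore $N(vy_1(v))=y_1(v)^2$ for small $v$ of either sign, and $N$ is analytic at $0$.

At infinity, put $v=1/u$ and $(y_1,y_2)=v(\theta_+,\theta_-)$, which tends to $(a_+,-a_-)$. The equations $y_1^j+y_2^j=v^jp_j(1/v)$ again make $y_1,y_2$ analytic at $v=0$. On each branch, $x=1/|\theta|=v/|y_i|$ and $xN=|y_i|$. So both $xN(\pm1/x)$ are analytic at $x=0$.

For $q=q_n$, it follows that $\mathcal M_\pm$ are meromorphic on $\mathbb C$, with at most simple poles, located in $\mathbb N\cup(q-\mathbb N)$. The function $K$ has poles at all these points and has no zeros. So $\mathcal M_\pm/K$ are entire.

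**Step 3: three consecutive power sums are polynomials.** If $\nu\ge3$, Lemmas A and B apply to $j=2\nu-2,\,2\nu-1,\,2\nu$.

If $\nu=2$, they apply to $j=3,4$. We show that (8) also holds for $j=5$, for each $q=q_n$. For $q>5/2$ this is Lemma A. For $q<5/2$, the factor $\cos\frac{\pi s}2\sin\pi(\frac s2-q)$ has no zero in $(-1,0]$. By (6) and Landau's theorem, $m_+(s)$ is finite for $-1<s<q$. Then $m_-$ is holomorphic on $-1<\Re s<q$, and (7) extends to that strip. Evaluating at $s=2q-5\in(-1,0)$ gives (8). Lemma B now applies to $j=5$.

**Step 4: the profile is Student or quartic.** Let $p_j,p_{j+1},p_{j+2}$ be the polynomials of Step 3. Put $e_1=\theta_++\theta_-$ and $e_2=\theta_+\theta_-$. Both sequences $x_i=p_i$ and $x_i=p_i'/i$ satisfy
$$x_{j+2}=e_1x_{j+1}-e_2x_j.$$
This is a linear system for $(e_1,e_2)$ with polynomial coefficients. Up to sign, its determinant is
$$(\theta_+\theta_-)^j(\theta_+-\theta_-)\Big(\frac{\theta_+'}{\theta_+}-\frac{\theta_-'}{\theta_-}\Big).$$
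It vanishes identically only if $\theta_+/\theta_-$ is constant. By (10), that constant is $-1$, and $N$ is then even.

So $e_1,e_2$ are rational functions of $u$ when $N$ is not even. They are also rational when $N$ is even and $\nu\ge3$, because then $e_1=0$ and $e_2=-p_{2\nu}/p_{2\nu-2}$.

In these two cases, let $y_1,y_2$ be the roots of $y^2-e_1y+e_2$ for complex $u$. Their power sums of orders $j$ and $j+1$ are still the polynomials $p_j$ and $p_{j+1}$. Two consecutive power sums have no common zero in $\mathbb C^2\setminus\{0\}$, so by homogeneity
$$\max_i|y_i|\le C\big(|p_j|^{1/j}+|p_{j+1}|^{1/(j+1)}\big)\le C'(1+|u|).$$
Hence $e_1$ and $e_2$ are polynomials, of degrees at most $1$ and $2$. By (10),
$$e_1=(a_+-a_-)u,\qquad e_2=-u-a_+a_-u^2.$$
Substituting $u=\theta^2/N$ in $\theta^2-e_1\theta+e_2=0$ gives (2), with $\ell=a_+-a_-$ and $\Sigma=a_+a_-$.

In the remaining case, $N$ is even and $\nu=2$. Write $a=a_+$. By (10), the polynomial $p_4/2$ has the form
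$$\theta_+^4=u^2(1+2\rho a^2u+a^4u^2)$$
for some real $\rho$. Substituting $u=\theta^2/N$ gives (3) with $a\theta$ in place of $\theta$. Finally, (5) gives $\rho a^2=\frac{q-1}2\operatorname{Var}X>0$.

**Step 5: excluding the quartic.** Now let $d$ be arbitrary. Assume that $d\ge2$, or that all $q_n>5/2$. We show that $N$ is a Student profile. Together with Step 4, this proves the theorem.

Fix $q=q_1$ and a representing $X$. Put $\ell=\mathbb EX$ and $\Sigma=\frac{q-1}2\operatorname{Cov}X$, which is positive definite. By (5), equation (2) holds with these parameters on every line where $N$ is Student.

If $\nu\ge3$, this covers every line. If $\ell\ne0$, it covers the dense set of lines not orthogonal to $\ell$, since $N$ is not even on them, and continuity finishes the proof.

There remains the case $\nu=2$, $\ell=0$. For each unit vector $\omega$, Step 4 gives $N(r\omega)=N_{\rho(\omega)}(a(\omega)r)$. The functions
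$$a(\omega)=(\mathbb E[\omega^\top X]_+^q)^{1/q},\qquad\rho(\omega)=\omega^\top\Sigma\omega/a(\omega)^2$$
are continuous. We must show that $\rho\equiv1$.

Restrict to any subspace of dimension $\delta=\min(d,2)$, and replace $X$ by its projection. Our assumption gives $2q-6>-\delta$. Averaging over unit vectors of the subspace,
$$\operatorname{avg}_\omega|\omega^\top x|^s=\frac{\Gamma(\frac{s+1}2)\Gamma(\frac\delta2)}{\sqrt\pi\,\Gamma(\frac{s+\delta}2)}\|x\|^s.$$
Let $\overline{\mathcal M}(s)=\operatorname{avg}_\omega a(\omega)^s\mathcal M^{\rho(\omega)}(s)$. Averaging (6) and using the reflection formula gives, for $0<s<q$,
$$\mathbb E\|X\|^s=\frac{\Gamma(\frac{s+\delta}2)\Gamma(\frac{1-s}2)}{\sqrt\pi\,\Gamma(\frac\delta2)}\cdot\frac{\overline{\mathcal M}(s)}{K(s)\sin\pi(\frac s2-q)}.\tag{12}$$
The function $\overline{\mathcal M}/K$ is entire, so the right side is analytic near $(2q-6,0]$. By Landau's theorem, (12) holds on this interval too, and both sides are positive there.

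Let $s\downarrow2q-6$. The displayed Gamma factors are positive. So is $K(2q-6)$, because $6-2q>0$ and $q-6\in(-4,-3)$. The sine is negative. Hence $\overline{\mathcal M}(2q-6)\le0$. By Lemma C and continuity, $\rho\equiv1$. ∎

## VI Proof of Theorem 3

Let $\bar q<5/2$ be the exponent of $\tau$, and let $2<q\le\bar q$. Guided by (6), define
$$\mu_\rho(s)=\frac{\mathcal M^\rho(s)}{K(s)\cos\frac{\pi s}2\,\sin\pi(\frac s2-q)}.$$
We show that $\mu_\rho$ is the moment function of a positive density, and that this density represents $N_\rho$.

**Step 1: poles.** Fix $0<\eta<\min(1/2,\,5-2\bar q)$. The poles of $\mathcal M^\rho$ cancel against those of $K(s)\cos\frac{\pi s}2$, whose only zeros are the negative odd integers. By Lemma C, the zero of the sine at $2q-4$ is also cancelled. So in the strip $-1-\eta\le\Re s\le11/2$, the only possible poles of $\mu_\rho$ are simple ones at
$$-1,\qquad2q-2,\qquad2q.$$
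At $s=2q-2\in(2,3)$, each of $K$, the cosine and the derivative of the sine is negative. By Lemma C, the residue there is $-c_\rho$, where $c_\rho>0$ for $\rho<1$ and $c_1=0$.

**Step 2: uniform estimates.** Consider the four lines
$$\Re s=\sigma\in\{-1-\eta,\ -1/4,\ 7/2,\ 11/2\}.$$
They avoid $\mathbb Z\cup(q-\mathbb N)\cup(2q+2\mathbb Z)$ for all $q\in[2,\bar q]$.

By Stirling's formula, the reciprocal of the denominator of $\mu_\rho$ is $O(|s|^{q+1})$ as $|\Im s|\to\infty$ in the strip. Repeated use of $\mathcal M[rf']=s\mathcal Mf$ shows that $\mathcal M^\rho$ decays there faster than every power. Both bounds are uniform for $q\in[2,\bar q]$ and $\rho$ near $1$. Joint continuity therefore gives
$$\varepsilon(\rho):=\sup_{q,\sigma}\frac1{2\pi}\int_{\Re s=\sigma}|\mu_\rho-\mu_1|\,|ds|\longrightarrow0\qquad(\rho\to1).$$
The points $-1$ and $2q$ are each the only possible pole between two adjacent lines. So the residues of $\mu_\rho-\mu_1$ at these points have modulus at most $2\varepsilon$.

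**Step 3: positivity.** For $x>0$, define the real function
$$f_\rho(x)=\frac1{2\pi i}\int_{\Re s=-1/4}\mu_\rho(s)x^{-s-1}ds.$$
By Theorem 1 and Lemma A, $f_1$ is the density of $|T|$, with $T$ as in Section III. Hence $f_1(x)\ge c\min(1,x^{-2q-1})$, with $c>0$ independent of $q\in[2,\bar q]$.

Shift the contour for $f_\rho-f_1$ to $\Re s=-1-\eta$ when $x\le1$, and to $\Re s=11/2$ when $x\ge1$. This gives
$$|f_\rho(x)-f_1(x)|\le3\varepsilon\qquad(x\le1),$$
$$|f_\rho(x)-f_1(x)-c_\rho x^{1-2q}|\le3\varepsilon x^{-2q-1}\qquad(x\ge1).$$
If $\rho<1$ and $3\varepsilon(\rho)<c$, then $f_\rho>0$ for all $q\in(2,\bar q]$ simultaneously.

**Step 4: identification.** Mellin inversion gives $\int_0^\infty x^sf_\rho(x)\,dx=\mu_\rho(s)$ for $-1<\Re s<2q-2$. This range contains $[0,q]$.

The residues of $\mathcal M^\rho$ at $0$ and $q$ do not depend on $\rho$, because $N_\rho(0)=1$ and $N_\rho(r)\sim r$. Therefore $\mu_\rho(0)=\mu_1(0)=1$ and $\mu_\rho(q)=\mu_1(q)=2$.

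Let $X$ be symmetric, with $|X|$ of density $f_\rho$, and put
$$g(r)=\mathbb E[1+rX]_+^q-N_\rho(r)^q.$$
By Lemma A, $\mathcal Mg=0$ on $0<\Re s<q$. The expansion of $g$ has integer powers at $0$ and noninteger powers at $\infty$. The absence of poles therefore kills every coefficient of a power in $(0,q)$. The constant term at $0$ vanishes, and so does the coefficient $\mathbb E[X]_+^q-1$ of $r^q$ at $\infty$.

By (M1), $\mathcal Mg$ is then the ordinary Mellin transform of $g$, so $g=0$. By symmetry, (1) holds on all of $\mathbb R$. The family is full because $X$ has a positive density. ∎

## VII Proof of Theorem 4

**Part (a).** Let $A$ and $T$ be as in Section III. Let $h\ne0$ be smooth with compact support in $(1,2)$, and put $H=A+\epsilon h$. For each of the finitely many integer exponents $q$, set
$$g_q=(H^q-A^q)^{(q+1)}/q!.$$
Then $\int[x-y]_+^qg_q(y)\,dy=H(x)^q-A(x)^q$, and $g_q$ annihilates polynomials of degree at most $q$.

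Add $g_q(|y|)$ to the density of $T$, and call the result $f$. It is even, has integral one, and satisfies $\int[x-y]_+^qf(y)\,dy=H(x)^q$ for $x>0$.

For odd $d$, the radial function
$$\Big(-\frac1{2\pi r}\frac{d}{dr}\Big)^{(d-1)/2}f(r),\qquad r=\|x\|,$$
has all its one-dimensional marginals equal to $f$. It is a Student density plus a compactly supported $O(\epsilon)$ term, so it is positive for small $\epsilon$. For even $d$, project from dimension $d+1$.

At each chosen exponent, the profile is $\|\theta\|H(1/\|\theta\|)$. It agrees with a Student profile near $0$ but not everywhere, so it is not Student.

**Part (b).** By (5), it suffices to treat $d=1$. For each integer $q\ge2$, dominated convergence gives
$$N(\theta)^q=\mathbb E(1+\theta X_q)^q+o(|\theta|^q).$$
So $N$ has a formal Taylor series $\hat N$ at $0$, and $\hat N$ determines the first $q$ moments of $X_q$.

Let $b_\pm$ be the right derivative at $0$ of $xN(\pm1/x)=(\mathbb E[x\pm X_q]_+^q)^{1/q}$. Differentiating its $q$-th power gives $\mathbb E[\pm X_q]_+^{q-1}=b_\pm a_\pm^{q-1}$.

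Let $\vartheta(w)$ be the formal solution of $\vartheta=w\hat N(\vartheta)$. For $q\ge2$, Lagrange inversion gives
$$[w^q]\vartheta=\tfrac1q[\theta^{q-1}]\hat N^q=\mathbb EX_q^{q-1}=b_+a_+^{q-1}+b_-(-a_-)^{q-1},$$
$$[w^q]\log\frac\vartheta w=\tfrac1q[\theta^q]\hat N^q=\tfrac1q\mathbb EX_q^q=\tfrac1q\big(a_+^q+(-a_-)^q\big).$$
The first line shows that $\vartheta$ is rational. The second shows that, for some $\lambda$,
$$\vartheta=\frac{we^{\lambda w}}{(1-a_+w)(1+a_-w)}.$$
Hence $\lambda=0$. Substituting $w=\theta/\hat N$ yields $(\hat N-a_+\theta)(\hat N+a_-\theta)=\hat N$, and (5) gives $a_+a_->0$. Thus $\hat N$ is the Taylor series of the Student profile $N_{\rm St}$ with the same slopes as $N$.

It remains to pass from the series to the function. For $x>0$, put $U(x)=xN(1/x)$ and $V(x)=xN_{\rm St}(1/x)$. We have
$$U(x)^q=\mathbb E(x+X_q)^q-(-1)^q\,\mathbb E[-x-X_q]_+^q,$$
and the same formula holds for $V$ with the Student variable. The first terms agree, and the last expectations lie in $[0,a_-^q]$. So $|U^q-V^q|\le a_-^q$. Letting $q\to\infty$ gives $U=V$ wherever $V>a_-$, in particular for large $x$.

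Suppose $U=V$ on $[x_0,\infty)$ with $x_0>0$. The $(q-1)$-th derivatives of $U^q$ and $V^q$ are nondecreasing and $q!$-Lipschitz. Taylor's formula at $x_0$ therefore gives
$$|U(x)^q-V(x)^q|\le|x-x_0|^q.$$
Since $V(x_0)>0$, letting $q\to\infty$ extends the equality to a neighbourhood of $x_0$. Hence $U=V$ on $(0,\infty)$. The same argument applies to negative $\theta$, so $N=N_{\rm St}$. ∎
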